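# A Short Proof of Gaussian Approximation for High-Dimensional Binary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Zhang (2025) state a Gaussian approximation theorem for a post-selection estimator of a sparse generalized binary vector autoregression. We give a short proof based on a martingale, a tracing of observations back to innovations, and one Lindeberg replacement. It quotes only the Azuma–Hoeffding and Nazarov inequalities. The theorem is false as printed, and we give counterexamples. We prove the approximation for the same estimator, penalty and Gaussian law, after restoring a missing factor of the dimension in the signal condition. The corrected signal condition cannot be weakened.

**Keywords:** Binary time series, Post-selection inference, Martingale, Lindeberg method.

## 1 Introduction

Binary vector time series record, for example, which edges of a network are present or which stocks have advanced. The generalized binary vector autoregressive (gbVAR) process of Jentsch and Reichmann (2022) models such data through a $d\times d$ coefficient matrix $\mathcal A$. Given $n$ observations, Dai and Zhang (2025) estimate a sparse $\mathcal A$ by a thresholded Lasso and a least-squares refit. Their main result, Theorem 18, approximates the law of the largest estimation error by that of a Gaussian maximum.

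Their proof uses functional dependence measures, a Bernstein inequality under dependence, Banach-space martingale inequalities, $m$-dependent approximation, large and small blocks, and a comparison of Gaussian laws. This paper uses three observations instead.

1. The estimation error is a martingale plus a remainder given by one least-squares identity.
2. Each observation is a possibly flipped copy of a single innovation, whose age has a geometric tail.
3. Lindeberg's method therefore applies term by term, provided the Hessian is evaluated $O(\log n)$ steps in the past.

The argument needs neither their long-run covariance assumption nor the bound on the column sums of the covariance matrix that their proof uses implicitly.

**A correction to the statement is unavoidable.** With Lasso penalty $\lambda\asymp\log n\sqrt{\log d/n}$, their proof thresholds at $\lambda$ and assumes that the nonzero coefficients exceed $2\lambda$ in absolute value. The conclusion can fail under these conditions. We prove it when the coefficients and the threshold are of larger order than $d\lambda$. This forces $d\lambda\to0$. The restriction is not merely a matter of tuning: even with the true support known, the conclusion can fail once $d\gg\sqrt{n\log d}$. Their accompanying claim that the Gaussian variances stay away from zero also needs a mild condition. In addition, we prove a finite-sample bound for every dimension and every selection rule.

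Section 2 reviews earlier work. Sections 3 and 4 describe the model and the estimator. Section 5 states the results, Section 6 gives the counterexamples, and Section 7 concludes. All proofs are in the appendices.

**Frequently used notations:** For vectors, $|\cdot|_q$ is the $\ell_q$ norm and inequalities are coordinatewise. For matrices, $|\cdot|_2$, $|\cdot|_\infty$ and $|\cdot|_{\max}$ are the spectral norm, the largest absolute row sum and the largest absolute entry. We take $n,d\ge3$ and put
$$\varepsilon=\sqrt{\log d/n},\qquad \lambda_0=\varepsilon\log n .$$
The model may change with $n$. Positive constants $c,C$ depend only on the fixed constants in the assumptions.

## 2 Related literature

**Binary time series.** Jentsch and Reichmann (2022) established stationarity, mixing and the Yule–Walker equations for gbVAR processes. Following a coordinate backwards in time is the classical duality of the voter model (Holley and Liggett, 1975). Chevallier, Löcherbach and Ost (2024) use it for statistical inference in a closely related binary chain. Proposition 1 is an elementary instance.

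**Gaussian approximation.** The blocking proof of Dai and Zhang (2025) follows the scheme of Zhang and Wu (2017). Lemma 4 combines three other known devices:

- Lindeberg's method for dependent summands without blocks (Rio, 1995);
- exponential smoothing of a maximum (Chatterjee, 2005);
- stability of the resulting weights under small shifts (Chernozhukov, Chetverikov and Kato, 2013).

Belloni and Oliveira (2018) applied Lindeberg's method to maxima of martingales. Wu et al. (2026) and Su and Sun (2026) obtain sharper martingale rates by much longer arguments. We use none of these limit theorems.

**Post-selection estimation.** The estimator adapts that of Zhang (2023), but its refit uses all $d$ Yule–Walker equations of each row. The resulting bias, exhibited in Section 6, is of the kind familiar from estimation with many moment conditions (Han and Phillips, 2006). Our least-squares identity is standard in perturbation theory (Wedin, 1973).

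## 3 gbVAR model and its statistical properties

Let $\mathcal A=(\alpha_{ij})$ have rows $\alpha_{i\cdot}$. As in Proposition 12 of Dai and Zhang (2025), we assume throughout that $|\mathcal A|_\infty\le\rho$ for a fixed $\rho\in(0,1)$. Put $\beta_i=1-\sum_j|\alpha_{ij}|\ge1-\rho$.

Let $e_t\in\{0,1\}^d$, $t\in\mathbb Z$, be i.i.d. vectors with $\mathbb Ee_{t,i}=\mu_{e,i}\in(0,1)$. Their coordinates may be arbitrarily dependent. Independently, draw independent labels $J_{t,i}$, equal to $0$ with probability $\beta_i$ and to $j\ge1$ with probability $|\alpha_{ij}|$. The gbVAR(1) process is
$$
X_{t,i}=\begin{cases}e_{t,i}&\text{if }J_{t,i}=0,\\ X_{t-1,j}&\text{if }J_{t,i}=j,\ \alpha_{ij}>0,\\ 1-X_{t-1,j}&\text{if }J_{t,i}=j,\ \alpha_{ij}<0.\end{cases}\tag{1}
$$
Following the labels backwards reaches an innovation almost surely. Thus (1) has a unique solution, which is stationary and adapted to $\mathcal F_t=\sigma(J_\tau,e_\tau:\tau\le t)$.

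Let $\mu=\mathbb EX_t$, $Y_t=X_t-\mu$ and $\Sigma=\mathbb EY_tY_t^\top$. By (1), $\mathbb E[X_t\mid\mathcal F_{t-1}]$ equals $\mathcal AX_{t-1}$ plus a constant vector. Hence
$$
Y_t=\mathcal AY_{t-1}+u_t,\qquad u_t=X_t-\mathbb E[X_t\mid\mathcal F_{t-1}],\qquad |Y_t|_\infty,\ |u_t|_\infty\le1.\tag{2}
$$

**Proposition 1 (Loss of memory).** *Let $\varphi$, with $|\varphi|\le1$, be a function of at most $q$ entries $X_{\tau,k}$, all with $\tau\ge t$. For every integer $m\ge0$,*
$$\big|\mathbb E[\varphi\mid\mathcal F_{t-m}]-\mathbb E\varphi\big|\le2q\rho^m\quad\text{almost surely.}$$

## 4 Estimation of the gbVAR process

Let $\bar X$ be the sample mean. Define
$$\widehat\Sigma^{(k)}=\frac1n\sum_{t=1}^{n-k}(X_{t+k}-\bar X)(X_t-\bar X)^\top,\qquad\widehat\Sigma=\widehat\Sigma^{(0)}.$$

**Algorithm 1 (Dai and Zhang, 2025).** Given a penalty $\lambda$ and a threshold $b_d$, treat each row $i$ as follows.

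1. Let $\widehat\alpha_{i\cdot}^\top$ minimize $\frac1{2d}|\widehat\Sigma_{i\cdot}^{(1)\top}-\widehat\Sigma\omega|_2^2+\lambda|\omega|_1$ over $\omega\in\mathbb R^d$.
2. Set $\widehat S_i=\{j:|\widehat\alpha_{ij}|>b_d\}$.
3. Let $\tilde\alpha_{i\cdot}^\top$ be the least-norm minimizer of $|\widehat\Sigma_{i\cdot}^{(1)\top}-\widehat\Sigma\omega|_2$ among vectors supported on $\widehat S_i$.

The output is $\tilde{\mathcal A}=(\tilde\alpha_{ij})$.

To describe its Gaussian approximation, let $S_i=\{j:\alpha_{ij}\ne0\}$, and let $H_i$ consist of the columns of $\Sigma$ indexed by $S_i$. Assumption B2 below gives $H_i$ full column rank. For $j\in S_i$, let $w_{ij}^\top$ be the row of $H_i^+=(H_i^\top H_i)^{-1}H_i^\top$ indexed by $j$. Define
$$
\xi_{t,ij}=u_{t,i}\,w_{ij}^\top Y_{t-1},\qquad\sigma_{ij}^2=\mathbb E\xi_{t,ij}^2.\tag{3}
$$
The vectors $\xi_t=(\xi_{t,ij})_{i\le d,\,j\in S_i}$ are stationary martingale differences. Let $Z=(Z_{ij})$ be centered Gaussian with the covariance of $\xi_t$. The quantity to be bounded is
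$$
K_n=\sup_{x\in\mathbb R}\Big|\mathbb P\big(\sqrt n|\tilde{\mathcal A}-\mathcal A|_{\max}\le x\big)-\mathbb P\Big(\max_{i,\,j\in S_i}|Z_{ij}|\le x\Big)\Big|.
$$

**Remark.** This is the Gaussian law of Dai and Zhang (2025). Write $\Sigma^{(k)}=\mathbb EY_{t+k}Y_t^\top$ and $\Gamma_t^{(k)}=Y_{t+k}Y_t^\top-\Sigma^{(k)}$, and let $F$ be $(H_i^\top H_i)^{-1}$ padded with zeros. With observations centered at $\mu$, their linear term for row $i$ is
$$
\Big[\Gamma^{(1)}_{t,i\cdot}\Sigma+\Sigma^{(1)}_{i\cdot}\Gamma_t^{(0)}-\Sigma^{(1)}_{i\cdot}\Sigma F\big(\Sigma\Gamma_t^{(0)}+\Gamma_t^{(0)}\Sigma\big)\Big]F .
$$
Since $\Sigma^{(1)}_{i\cdot}=\alpha_{i\cdot}\Sigma$ and $\alpha_{i\cdot}\Sigma^2F=\alpha_{i\cdot}$, this equals $u_{t+1,i}Y_t^\top\Sigma F$. Its entries on $S_i$ are the $\xi_{t+1,ij}$.

## 5 Asymptotic analysis of the estimator

**Assumptions:**

- **A3.** $n,d\to\infty$ and $\lambda_0\to0$.
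- **B1.** $1\le\max_i|S_i|\le s$ for a fixed $s$.
- **B2.** $\lambda_{\min}(\Sigma)\ge c_0$ for a fixed $c_0>0$.
- **B4.** $\lambda\asymp\lambda_0$, $d\lambda=o(b_d)$, and $\alpha_*:=\min_{i,\,j\in S_i}|\alpha_{ij}|\ge2b_d$.

The first three keep their labels from Dai and Zhang (2025), and B4 is the corrected signal condition. Their A1 and A2 hold automatically for large $n$. Their B3, a lower bound on the eigenvalues of $\sum_{\ell\ge0}\mathrm{Cov}(X_t,X_{t+\ell})$, is not needed.

### 5.1 Concentration under dependence

Put $\bar Y=\bar X-\mu$ and
$$
N=\frac1n\sum_{t=1}^nu_tY_{t-1}^\top,\qquad Q=\frac1n\sum_{t=1}^nY_{t-1}Y_{t-1}^\top,\qquad R=\widehat\Sigma^{(1)}-\mathcal A\widehat\Sigma .
$$
Expanding the sample covariances and using (2) gives
$$
\widehat\Sigma=Q-\bar Y\bar Y^\top+O(1/n),\qquad R=N-(I_d-\mathcal A)\bar Y\bar Y^\top+O(1/n).\tag{4}
$$
Here $O(1/n)$ denotes boundary terms whose entries are at most $C/n$ in absolute value.

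**Proposition 2.** *Under B1, each entry $T$ of $\bar Y$, $N$ or $Q-\Sigma$ satisfies $\mathbb P(|T|>x)\le Ce^{-cnx^2}$ for all $x>0$. On an event $\mathcal E$ of probability at least $1-1/d$,*
$$
|\widehat\Sigma-\Sigma|_{\max}+|R|_{\max}\le C\varepsilon,\qquad|R-N|_{\max}\le C\varepsilon^2.\tag{5}
$$

### 5.2 Consistency and Gaussian approximation

We write $\widehat S=S$ when $\widehat S_i=S_i$ for all $i$.

**Theorem 3.** *Under A3, B1, B2 and B4, $\max_i|\widehat\alpha_{i\cdot}-\alpha_{i\cdot}|_2=O_{\mathbb P}(d\lambda)$ and $\mathbb P(\widehat S\ne S)\to0$.*

The next lemma takes the place of the blocking argument.

**Lemma 4.** *Let $p\ge3$, $B\ge1$, and let $m\ge1$ be an integer. Let $\zeta_1,\dots,\zeta_n$ be martingale differences of dimension at most $p$ for a filtration $(\mathcal F_t)_{t\in\mathbb Z}$. Let $\Gamma$ be a covariance matrix with unit diagonal, and suppose that for all $t$, almost surely,*
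$$
|\zeta_t|_\infty\le B,\qquad\big|\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_{t-m}]-\Gamma\big|_{\max}\le B^2/n.\tag{6}
$$
*Then, for $G\sim\mathcal N(0,\Gamma)$ and an absolute constant $C$,*
$$
\sup_y\Big|\mathbb P\Big(\frac1{\sqrt n}\sum_{t=1}^n\zeta_t\le y\Big)-\mathbb P(G\le y)\Big|\le C\Big(\frac{mB}{\sqrt n}\Big)^{1/4}\log^{3/2}p+\frac Cp .
$$

Let $\kappa$ be the smallest singular value among the matrices $H_i$ with $S_i\ne\emptyset$. Set
$$D=d/\kappa^2,\qquad\sigma=\min\Big\{1,\min_{i,\,j\in S_i}\sigma_{ij}\Big\}.$$
Since $|\Sigma|_{\max}\le1$, Assumption B2 gives $1\le D\le d/c_0^2$.

**Theorem 5 (Gaussian approximation).** *Suppose B1 and B2 hold.*

*(i) For all $i$ and $j\in S_i$, we have $\sigma_{ij}^2\ge c\max\{\alpha_{ij}^2,\ \mu_{e,i}(1-\mu_{e,i})\}$. Thus the variances of $Z$ stay away from zero if either the innovation variances or $\alpha_*$ do.*

*(ii) For all $n,d\ge3$ and any rule for choosing the sets $\widehat S_i$,*
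$$
K_n\le\mathbb P(\widehat S\ne S)+C\left\{\frac{D\log^{3/2}d}{\sigma\sqrt n}+\Big(\frac{D\log^2n}{\sigma^2n}\Big)^{1/8}\log^{3/2}d+\frac1d\right\}.\tag{7}
$$

*(iii) If A3 and B4 also hold, then Algorithm 1 satisfies $K_n\to0$.*

**Remark.** Suppose that selection is consistent, $\sigma\ge c$ and $d\to\infty$. Then (7) tends to zero whenever $d\log^{3/2}d=o(\sqrt n)$, whatever the tuning. If $D=O(1)$, it suffices that $\log^{12}d\,\log^2n=o(n)$, so $d$ may far exceed $n$. For example, $D=O(1)$ when $s=1$ and all entries of $\Sigma$ stay away from zero.

## 6 Counterexamples

Take $\mathcal A=aI_d$ with $0<a\le1/2$, and let all $e_{t,i}$ be independent fair coins. The coordinates are then independent chains with $\Sigma^{(k)}=a^kI_d/4$. Hence B1–B3 hold, and $\sigma_{ii}^2=1-a^2$.

**Proposition 6.** *In this model, under A3, $K_n\to1$ in each of the following cases.*

*(i) Algorithm 1 is run with $\lambda\asymp\lambda_0$ and any $b_d\ge0$, and $c\lambda_0\le a\le d\lambda$.*

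*(ii) $a=1/2$, $d/\sqrt{n\log d}\to\infty$, and the selection rule satisfies $\mathbb P(\widehat S=S)\to1$.*

Part (i) with $a=1/2$ and $d=n$ contradicts the printed theorem. It also shows that the signal condition $d\lambda_0=o(\alpha_*)$ is sharp. If that condition fails in this family, then $K_n\to1$ along a subsequence when $\lambda$ is a suitable constant multiple of $\lambda_0$. Part (ii) shows that restoring selection consistency, for instance by rescaling the Lasso, does not rescue the printed statement.

The two failures correspond to two steps in Dai and Zhang (2025). The proof of their Theorem 16 drops the factor $1/d$ of the Lasso loss. The proof of their Theorem 18 bounds a sum of $d$ products by $|S_i|$ times the largest one.

**Example (Degenerate variance).** Assumptions B1–B3 alone do not keep $\sigma_{ij}$ away from zero. Take $\alpha_{12}=1/4$ and $\alpha_{13}=\mu_{e,1}=a\to0$, with all other coefficients zero. Let $(e_{t,2},e_{t,3})$ be uniform on $\{(0,0),(1,0),(0,1)\}$. Let the other innovations be independent of this pair and of each other, and fair for $i\ge4$.

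Then $\Sigma$ is block diagonal with eigenvalues bounded below. The matrix in B3 is $\Sigma(I_d+\mathcal A^\top)$, which is block triangular with the same diagonal blocks. Inverting the block of coordinates $2,3$ gives
$$w_{13}^\top Y_t=3X_{t,2}+6X_{t,3}-3 .$$
This vanishes when $X_{t,2}=1$. Otherwise it equals $\pm3$, and $\mathbb P(X_{t+1,1}=1\mid\mathcal F_t)\le2a$. Therefore $\sigma_{13}^2\le18a\to0$.

## 7 Conclusion

Gaussian approximation for the post-selection estimator follows from the martingale (3), loss of memory, and one Lindeberg replacement. For the original order of the penalty, the signal condition in B4 is sharp. For other consistent selection rules, our sufficient condition on $d$ and our counterexample differ by a factor $\log^2d$, and we leave that gap open. The separate bootstrap theorem of Dai and Zhang (2025) is not treated here.

## Appendix A. Proofs in Section 3

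**Proof of Proposition 1.** Follow each of the $q$ entries backwards through (1). Each step reads a fresh label and continues with probability at most $\rho$. Let $W$ be the event that all these paths end at innovations dated after $t-m$. A union bound gives $\mathbb P(W^c)\le q\rho^m$.

Both $\mathbf 1_W$ and $\varphi\mathbf 1_W$ are functions of labels and innovations dated after $t-m$, so they are independent of $\mathcal F_{t-m}$. The conditional and unconditional means of the remaining part $\varphi\mathbf 1_{W^c}$ are each at most $\mathbb P(W^c)$ in absolute value. ∎

## Appendix B. Proofs of main theorems in Section 5

We use two standard inequalities.

- **Azuma–Hoeffding** (Azuma, 1967). If a martingale $(L_\tau)$ has increments bounded by $b$, then $\mathbb P(|L_n-L_0|>x)\le2e^{-x^2/(2nb^2)}$ for $x>0$.
- **Nazarov** (Chernozhukov, Chetverikov and Kato, 2017, Theorem 1). If $G\in\mathbb R^p$ is centered Gaussian with all variances at least $\underline\sigma^2>0$, then for $y\in\mathbb R^p$ and $\delta>0$,
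$$\mathbb P(G\le y+\delta)-\mathbb P(G\le y)\le(\delta/\underline\sigma)\big(\sqrt{2\log p}+2\big).$$

### B.1 Proof of Proposition 2

By (2) and B1, $nT=\sum_{t=1}^n(\varphi_t-\mathbb E\varphi_t)$, where $|\varphi_t|\le1$ and $\varphi_t$ depends on at most $s+2$ entries of $(X_{t-1},X_t)$. Proposition 1 gives $|\mathbb E[\varphi_t\mid\mathcal F_\tau]-\mathbb E\varphi_t|\le C\rho^{t-\tau}$ for $\tau<t$, and the same bound is trivial for $\tau=t$.

The martingale $L_\tau=\mathbb E[nT\mid\mathcal F_\tau]$ therefore satisfies $L_n=nT$, $|L_0|\le C$, and
$$
|L_\tau-L_{\tau-1}|\le\sum_{t=\tau}^n\big|\mathbb E[\varphi_t\mid\mathcal F_\tau]-\mathbb E[\varphi_t\mid\mathcal F_{\tau-1}]\big|\le C .
$$
The Azuma–Hoeffding inequality gives the tail bound. By a union bound, all $2d^2+d$ entries are at most $C\varepsilon$ in absolute value with probability at least $1-1/d$. Together with (4) and $|\bar Y|_\infty\le1$, this gives (5). ∎

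### B.2 Proof of Theorem 3

Since $b_d\le1/2$, Assumption B4 gives $d\lambda\to0$ and hence $d\varepsilon\to0$. On $\mathcal E$, for large $n$,
$$\lambda_{\min}(\widehat\Sigma)\ge c_0-Cd\varepsilon\ge c_0/2 .$$
Put $v=(\widehat\alpha_{i\cdot}-\alpha_{i\cdot})^\top$. Comparing the Lasso objective at $\widehat\alpha_{i\cdot}$ and at $\alpha_{i\cdot}$ yields
$$
\tfrac12|\widehat\Sigma v|_2^2\le R_{i\cdot}\widehat\Sigma v+d\lambda\sqrt s\,|v|_2\le C(\sqrt d\,\varepsilon+d\lambda)\,|\widehat\Sigma v|_2 .
$$
Thus $|v|_2\le Cd\lambda<b_d$ for all $i$ and large $n$. Since $\alpha_*\ge2b_d$, thresholding recovers every $S_i$. ∎

### B.3 Proof of Lemma 4

Put $\gamma=B/\sqrt n$. We may assume $m\gamma\le1$, since otherwise the bound is trivial. Set $\psi=(m\gamma)^{-1/4}$, so that $\psi\ge1$ and $\psi m\gamma\le1$.

*Smoothing.* Fix $y$ and define
$$
f(x)=\Big(1+\sum_le^{\psi(x_l-y_l)}\Big)^{-1},\qquad\pi_l(x)=f(x)e^{\psi(x_l-y_l)},\qquad\langle k\rangle_x=\sum_l\pi_l(x)k_l .
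$$
The weights satisfy $\sum_l\pi_l\le1$ and $\pi_l(x+h)\le e^{2\psi|h|_\infty}\pi_l(x)$. With $\delta=2\psi^{-1}\log p$,
$$
\mathbf 1\{x\le y-\delta\}-1/p\le f(x)\le\mathbf 1\{x\le y+\delta\}+1/p.\tag{8}
$$

Let $\partial_h$ be the derivative in direction $h$, and multiply vectors coordinatewise. Then $\partial_hf=-\psi f\langle h\rangle$ and $\partial_h\langle k\rangle=\psi(\langle hk\rangle-\langle h\rangle\langle k\rangle)$. Consequently,
$$
\partial_k^2f=\psi^2f\big(2\langle k\rangle^2-\langle k^2\rangle\big),
$$
$$
\partial_h\partial_k^2f=\psi^3f\big(4\langle k\rangle\langle hk\rangle+2\langle h\rangle\langle k^2\rangle-6\langle h\rangle\langle k\rangle^2-\langle hk^2\rangle\big).
$$
So the absolute entries of the Hessian sum to at most $3\psi^2$. Since $\langle|k|\rangle^2\le\langle k^2\rangle$, we also have
$$
|\partial_h\partial_k^2f(x)|\le13\psi^3|h|_\infty\langle k^2\rangle_x.\tag{9}
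$$

*Replacement.* Let $z_t=\zeta_t/\sqrt n$. Let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,\Gamma/n)$, independent of $\mathcal F_n$. With all indices in $\{1,\dots,n\}$, put
$$
U_t=\sum_{\tau<t}z_\tau+\sum_{\tau>t}g_\tau,\qquad V_t=\sum_{\tau\le t-m}z_\tau+\sum_{\tau>t}g_\tau .
$$
Then $|U_t-V_t|_\infty\le(m-1)\gamma$, and telescoping gives
$$
\mathbb Ef\Big(\sum_tz_t\Big)-\mathbb Ef(G)=\sum_t\mathbb E\big[f(U_t+z_t)-f(U_t+g_t)\big].\tag{10}
$$
For $k\in\{z_t,g_t\}$, Taylor's formula and the mean value theorem give
$$
f(U_t+k)=f(U_t)+\partial_kf(U_t)+\tfrac12\partial_k^2f(V_t)+\tfrac12\partial_h\partial_k^2f(V_t+\theta'h),
$$
where $h=U_t-V_t+\theta k$ and $\theta,\theta'\in[0,1]$. We compare the two expansions term by term.

- Both first-order terms have mean zero, by the martingale property for $z_t$ and by independence for $g_t$.
- The vector $V_t$ is determined by $\mathcal F_{t-m}$ and $(g_\tau)_{\tau>t}$. Conditioning on these and using (6), the means of the second-order terms differ by at most $3\psi^2\gamma^2/n$.
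- For $k=z_t$, we have $\psi|h|_\infty\le\psi m\gamma\le1$. By (9) and the stability of the weights, the remainder is at most $C\psi^3m\gamma\langle z_t^2\rangle_{V_t}$ in absolute value. The same conditioning gives $\mathbb E\langle z_t^2\rangle_{V_t}\le(1+\gamma^2)/n\le2/n$.
- For $k=g_t$, (9) bounds the remainder by $C\psi^3(m\gamma+|g_t|_\infty)|g_t|_\infty^2$. Gaussian tails give $\mathbb E|g_t|_\infty^q\le C(\log p/n)^{q/2}$ for $q=2,3$. Since $\gamma\ge n^{-1/2}$, the mean of this bound is at most $C\psi^3m\gamma\,n^{-1}\log^{3/2}p$.

Summing over $t$, the absolute value of (10) is at most
$$C\psi^3m\gamma\log^{3/2}p=C\psi^{-1}\log^{3/2}p .$$
By (8), for every $y$,
$$
\mathbb P\Big(\sum_tz_t\le y-\delta\Big)\le\mathbb P(G\le y+\delta)+C\psi^{-1}\log^{3/2}p+2/p,
$$
and the same holds with $\sum_tz_t$ and $G$ interchanged. Nazarov's inequality removes the shift $2\delta$ at a cost of $C\delta\sqrt{\log p}\le C\psi^{-1}\log^{3/2}p$. ∎

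### B.4 Proof of Theorem 5

**(i)** Put $\eta=w_{ij}^\top Y_{t-1}$ and $\nu=\mathbb E[X_{t,i}\mid\mathcal F_{t-1}]=\mu_i+\alpha_{i\cdot}Y_{t-1}$. Because $X_{t,i}$ is binary, $\sigma_{ij}^2=\mathbb E[\nu(1-\nu)\eta^2]$.

The identity $H_i^+H_i=I$ says that $\mathbb E[\eta Y_{t-1,k}]=\mathbf 1\{k=j\}$ for $k\in S_i$. Hence $\mathbb E\eta^2\ge1$ and $\mathbb E[\nu\eta]=-\mathbb E[(1-\nu)\eta]=\alpha_{ij}$.

By (1), $\nu\ge\beta_i\mu_{e,i}$ and $1-\nu\ge\beta_i(1-\mu_{e,i})$. If $\mu_{e,i}\le1/2$, then
$$
\sigma_{ij}^2\ge\frac{\beta_i}2\mathbb E[\nu\eta^2]\ge\frac{\beta_i}2\max\big\{\mathbb E[\nu^2\eta^2],\ \beta_i\mu_{e,i}\big\}\ge\frac{\beta_i}2\max\{\alpha_{ij}^2,\ \beta_i\mu_{e,i}\}.
$$
Otherwise use $1-\nu$ and $1-\mu_{e,i}$ in place of $\nu$ and $\mu_{e,i}$.

**(ii)** *The martingale term.* Put
$$M_{ij}=\frac1{\sqrt n}\sum_{t=1}^n\xi_{t,ij}=\sqrt n\,N_{i\cdot}w_{ij}.$$
Let $\zeta_t$ list the variables $\pm\xi_{t,ij}/\sigma_{ij}$, of which there are at most $p=2sd$. Since $|w_{ij}|_1\le\sqrt d\,|w_{ij}|_2\le\sqrt D$, we have $|\zeta_t|_\infty\le B:=\sqrt D/\sigma$.

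Each entry of $\zeta_t\zeta_t^\top$ is a linear combination of products $u_{t,i}u_{t,i'}Y_{t-1,k}Y_{t-1,k'}$, with absolute coefficients summing to at most $B^2$. Each product is bounded by $1$ and depends on at most $2s+4$ entries of $(X_{t-1},X_t)$. By Proposition 1, condition (6) holds with $\Gamma=\mathbb E\zeta_t\zeta_t^\top$ and some $m\le C\log n$. Lemma 4, applied with thresholds $x/\sigma_{ij}$, yields
$$
\sup_x\big|\mathbb P(\max|M_{ij}|\le x)-\mathbb P(\max|Z_{ij}|\le x)\big|\le C\Big(\frac{D\log^2n}{\sigma^2n}\Big)^{1/8}\log^{3/2}d+\frac Cd.\tag{11}
$$

*The remainder.* The first term in braces in (7) is at least $D\varepsilon^2$, so we may assume that $D\varepsilon^2$ is below a small constant. Work on $\mathcal E\cap\{\widehat S=S\}$, where $\tilde{\mathcal A}-\mathcal A$ vanishes off the support of $\mathcal A$.

Fix $i$ with $S_i\ne\emptyset$. Write $H=H_i$, let $\widehat H=H+\Delta$ be the corresponding columns of $\widehat\Sigma$, and put $r=R_{i\cdot}^\top$. By (5),
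$$|r|_2\le C\sqrt d\,\varepsilon,\qquad|\Delta|_2\le C\sqrt d\,\varepsilon\le\kappa/2 .$$
The error $v=(\tilde\alpha_{ij}-\alpha_{ij})_{j\in S_i}$ minimizes $|r-\widehat Hv|_2$. Thus $r=\widehat Hv+z$ with $\widehat H^\top z=0$, which gives $|z|_2\le|r|_2$ and $|v|_2\le2|r|_2/\kappa$. Multiplying by $H^+$ and using $H^\top z=-\Delta^\top z$, we obtain
$$
H^+r-v=H^+\Delta v-(H^\top H)^{-1}\Delta^\top z .
$$
The right side has norm at most $3|\Delta|_2|r|_2/\kappa^2\le CD\varepsilon^2$. By (5), also $|H^+(r-N_{i\cdot}^\top)|_2\le C\sqrt D\varepsilon^2\le CD\varepsilon^2$. Therefore
$$
\Big|\sqrt n|\tilde{\mathcal A}-\mathcal A|_{\max}-\max|M_{ij}|\Big|\le\delta:=CD\log d/\sqrt n.\tag{12}
$$

By Nazarov's inequality for $(Z,-Z)$, shifting $x$ by $\delta$ changes $\mathbb P(\max|Z_{ij}|\le x)$ by at most $C\delta\sqrt{\log d}/\sigma$. Combining this with (11), (12) and $\mathbb P(\mathcal E^c)\le1/d$ proves (7).

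**(iii)** Theorem 3 gives $\mathbb P(\widehat S\ne S)\to0$. By B4, $\theta_n=d\lambda_0/\alpha_*\to0$, so in particular $d\le n$ for large $n$. We have $D\le d/c_0^2$, and $\sigma\ge c\alpha_*$ by (i). The expression in braces in (7) is therefore at most
$$
C\theta_n\frac{\log d}{\log n}+C\theta_n^{1/4}\,\frac{\log^{3/2}d}{d^{1/8}}+\frac1d\longrightarrow0 .\qquad∎
$$

## Appendix C. Proofs in Section 6

**Proof of Proposition 6.** Since $\max_i|Z_{ii}|=O_{\mathbb P}(\sqrt{\log d})$, it suffices to show that $|\tilde\alpha_{11}-a|/\varepsilon\to\infty$ in probability.

**(i)** On $\mathcal E$, the matrices $\widehat\Sigma$ and $\widehat\Sigma^{(1)}$ are entrywise within $C\varepsilon$ of $I_d/4$ and $aI_d/4$. Since $\varepsilon=o(\lambda)$ and $\varepsilon\to0$, for large $n$,
$$|\widehat\Sigma^{(1)}\widehat\Sigma|_{\max}\le a/16+C\varepsilon+Cd\varepsilon^2<d\lambda .$$
The gradient of each Lasso loss at zero thus has maximum norm below $\lambda$, so zero is the unique minimizer. Hence $\tilde{\mathcal A}=0$, and $a/\varepsilon\ge c\log n\to\infty$.

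**(ii)** With probability tending to one, $\widehat S_1=\{1\}$ and
$$
\tilde\alpha_{11}-a=\frac{\sum_kR_{1k}\widehat\Sigma_{k1}}{\sum_k\widehat\Sigma_{k1}^2}.\tag{13}
$$
By Proposition 2, the entries of $\bar Y$, $N$ and $Q-\Sigma$ have $L^4$ norm $O(n^{-1/2})$. By (4), the denominator of (13) is $O_{\mathbb P}(1+d/n)$, and the numerator is
$$\sum_{k\ge2}N_{1k}Q_{k1}+O_{\mathbb P}\big(n^{-1/2}+dn^{-3/2}\big).$$

Given the path of the first coordinate, the variables $N_{1k}Q_{k1}$, $k\ge2$, are i.i.d. Their unconditional second moment is $O(n^{-2})$. Their sum therefore equals $(d-1)\Lambda_n/n+O_{\mathbb P}(\sqrt d/n)$, where $\Lambda_n/n$ is their conditional mean:
$$
\Lambda_n=\frac1{4n}\sum_{t,\tau=1}^na^{|\tau-t|}\,u_{t,1}Y_{\tau-1,1}.
$$
Group the terms by $h=\tau-t$. By (2), $\mathbb E[u_{t,1}Y_{t+h-1,1}]$ equals $a^{h-1}(1-a^2)/4$ for $h\ge1$ and is zero otherwise. The ergodic theorem for this fixed two-state chain, with dominated convergence over $h$, gives
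$$
\Lambda_n\xrightarrow{\ \mathbb P\ }\frac{1-a^2}{16}\sum_{h\ge1}a^{2h-1}=\frac a{16}.
$$
Since $d/\sqrt n\to\infty$, the numerator of (13) is $(d/n)(a/16+o_{\mathbb P}(1))$. Consequently,
$$
\frac{\varepsilon}{|\tilde\alpha_{11}-a|}=O_{\mathbb P}\Big(\varepsilon+\frac{\sqrt{n\log d}}d\Big)=o_{\mathbb P}(1).\qquad∎
$$
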